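\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\supp}{\operatorname{supp}}

\title{Symplectic Neural Networks That Are Exact Hamiltonian Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symplectic neural networks (SympNets) approximate Hamiltonian flows over one time step, but the approximation theorem does not control the energy under iteration. We prove that, with $n\ge2$ degrees of freedom, a SympNet with shear layers can be chosen to be the \emph{exact} flow of an autonomous Hamiltonian arbitrarily close to the target. We assume only that the target becomes quadratic or linear after a smooth change of variables, which need not be symplectic. This covers every nondegenerate energy well up to its first further critical level and, by approximation, every convex Hamiltonian with compact sublevel sets. The dynamics may be chaotic. The network then has an exact first integral, and its energy error stays below any prescribed tolerance for all time. For compact energy surfaces of arbitrary topology we obtain the same energy bound, with approximation outside a set of small measure. We also show that the exact statement fails for polynomial layers.
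\end{abstract}

\noindent\textbf{Keywords:} Symplectic Neural Networks; Universal Approximation; Backward Error Analysis; Splitting Methods; Energy Conservation.

\section{Introduction}

A learned model of a conservative system is usually trained on one time step and then iterated many times. One reason to build the symplectic structure into the model is the hope that the energy will not drift during this iteration. This paper proves a universal approximation theorem that guarantees it.

Write $x=(p,q)\in\R^{2n}$, and let $\phi^H_h$ be the time-$h$ flow of
\[
\dot p=-\frac{\partial H}{\partial q},\qquad \dot q=\frac{\partial H}{\partial p},
\]
which we abbreviate to $\dot x=X_H(x)=J\nabla H(x)$. \citet{tapley} defines a SympNet as a composition of exact flows of basis Hamiltonians. The main theorem of that paper says that if the basis Hamiltonians span a dense subspace of $C^1$, then for a compact set $\Omega$ and $\epsilon>0$ there is a SympNet $\Phi$ with
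\begin{equation}\label{eq:forward}
\|\Phi(x)-\phi_h^H(x)\|<\epsilon,\qquad x\in\Omega .
\end{equation}
After $m$ steps, \eqref{eq:forward} bounds the energy error by $O(m\epsilon)$, and only while the orbit remains in $\Omega$.

For shear layers we replace \eqref{eq:forward} by the stronger conclusion
\begin{equation}\label{eq:backward}
\Phi=\phi_h^{\tilde H},\qquad \|\tilde H-H\|_{C^2(\Omega)}<\epsilon .
\end{equation}
Here $\Phi$ has finitely many layers, $\tilde H$ is autonomous, and the first equation has no remainder. Our results are the following.
\begin{itemize}
\item We prove \eqref{eq:backward} for $n\ge2$, with one $\tilde H$ serving every step size $h$, under a topological hypothesis on $H$ (Theorem~\ref{thm:main}).
\item We deduce universal approximation with an energy error below $\epsilon$ for all time, in energy wells and for convex Hamiltonians (Corollary~\ref{cor:drift}).
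\item Without the topological hypothesis we prove the same energy bound, but with approximation only outside a set of small measure (Theorem~\ref{thm:general}).
\item We show that a dense span does not suffice for Theorem~\ref{thm:main}: it fails for P-SympNets (Proposition~\ref{prop:poly}).
\end{itemize}
We do not prove \eqref{eq:backward} for arbitrary $H$. Our layers also use smooth functions that are not analytic.

\subsection{Previous Work and Motivation}

The density of compositions of shears among symplectic maps goes back to \citet{turaev}. It underlies the universality theorems of \citet{jin}, and \citet{bergerturaev} extended it to the analytic topology. Related density results in control theory are given by \citet{kps}. These theorems, like \eqref{eq:forward}, bound the distance between two maps. They do not provide a conserved quantity.

The usual explanation of good energy behavior is backward error analysis. A splitting method is formally the flow of a modified Hamiltonian, and \citet{tapley} uses this series to interpret trained networks. The series diverges in general. For analytic maps near the identity, an optimal truncation leaves an exponentially small remainder and controls the energy for exponentially long times \citep{benettin,hlw,gelfreich}. For $n\ge2$ this is, to our knowledge, the best guarantee available for all initial conditions when an explicit symplectic map approximates a non-integrable flow. KAM tori do not improve it, because they do not separate phase space when $n\ge2$. Nor should one conserve $H$ itself: in the absence of other first integrals, a symplectic method that does so is a time reparameterization of the true flow \citep{gemarsden}.

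The closest exact results concern integrable systems. Linear symplectic maps are finite products of shears \citep{jinlinxiao,tapley}. \citet{he} conjugates a single integrable layer by a symplectic network, which gives an exact flow with an exactly conserved Hamiltonian, and notes that this model represents only integrable dynamics. Our result has no such restriction on the dynamics.

The proof modifies a solvable Hamiltonian inside small flow boxes. This idea is modeled on the plugs of \citet{wilson} and their Hamiltonian versions \citep{ginzburg}; a related device is used by \citet{bgh}. We also use the classical fact that commutators localize supports \citep{epstein}, and the overshears of \citet{andersenlempert}. The new point is that these modifications can be made while keeping the flow an exact finite composition of shears, and that they are plentiful enough to imitate any non-symplectic change of variables.

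\section{Parameterizing a Hamiltonian Map Exactly}

We first fix the architecture, then state the main theorem, and then reduce it to two propositions. Smooth means $C^\infty$. Unless stated otherwise, limits of functions mean uniform convergence of every derivative on compact sets.

\subsection{SympNets with Shear Layers}

\begin{definition}[SympNet]\label{def:net}
A \emph{layer} is a map
\[
\phi_1^{K\circ C}(x)=x+JC^T\nabla K(Cx),\qquad C\in\R^{n\times 2n},\quad CJC^T=0,\quad K\in C^\infty(\R^n).
\]
A \emph{SympNet} is a finite composition of layers.
\end{definition}

These are the GR-SympNets of \citet{tapley}, with any smooth profile $K$ allowed. They form a group that contains the translations. Every linear symplectic map is a product of at most five layers whose Hamiltonians depend only on $p$ or only on $q$ \citep{jinlinxiao}. Every layer is linearly conjugate to one that depends only on $q$. Hence the same group is generated by the alternating layers $\phi_1^{T(p)}$ and $\phi_1^{V(q)}$.

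\subsection{Exact Backward Error Analysis}

\begin{definition}[Simple Hamiltonians and wells]
A smooth function $H$ is \emph{simple} on a compact set $\Omega$ if, near $\Omega$,
\[
H=Q\circ g+\text{const},
\]
where $g$ is a smooth diffeomorphism of $\R^{2n}$ and $Q$ is a nondegenerate quadratic form or a nonzero linear form. A \emph{well} of $H$ is a compact connected component of a set $\{H\le E\}$ that is not a single point and contains exactly one critical point of $H$, which is nondegenerate.
\end{definition}

The map $g$ is not assumed to be symplectic, so it does not conjugate the flow of $H$ to a linear flow. By Morse theory, $H$ is simple on each of its wells (Lemma~\ref{lem:well}). Among the nonlinear examples of \citet{tapley}, this applies to the Fermi--Pasta--Ulam chain at every energy. It applies to the H\'enon--Heiles system and the double pendulum from the stable equilibrium up to the energy of the first saddle.

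\begin{theorem}[Universal approximation by exact flows]\label{thm:main}
Let $n\ge2$ and let $H$ be simple on a compact set $\Omega\subset\R^{2n}$. Let $\epsilon>0$ and $r\in\mathbb N$, and let $N$ be a neighborhood of the set of critical points of $H$ in $\Omega$. Then there are a smooth Hamiltonian $\tilde H$ with complete flow and an integer $k$ such that:
\begin{itemize}
\item[(i)] $\|\tilde H-H\|_{C^2(\Omega)}<\epsilon$ and $\|\tilde H-H\|_{C^r(\Omega\setminus N)}<\epsilon$;
\item[(ii)] for every $h\in\R$, the map $\phi_h^{\tilde H}$ is equal on all of $\R^{2n}$ to a SympNet with at most $k\lceil |h|\rceil$ layers.
\end{itemize}
\end{theorem}

\begin{corollary}[Universal approximation without energy drift]\label{cor:drift}
Let $n\ge2$. Suppose that $\Omega$ is a well of a smooth $H$, or that $\Omega=\{H\le E\}$ for a convex $H\in C^2(\R^{2n})$ with compact sublevel sets. For every $h\in\R$ and $\epsilon>0$ there is a SympNet $\Phi$, which is the time-$h$ flow of an autonomous Hamiltonian, such that $\|\Phi-\phi_h^H\|_{C^1(\Omega)}<\epsilon$ and
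\begin{equation}\label{eq:drift}
\big|H(\Phi^m(x))-H(x)\big|<\epsilon\qquad\text{for all }x\in\Omega\text{ and all }m\in\Z .
\end{equation}
\end{corollary}

Both are proved in Appendix~\ref{app:main}. Transverse homoclinic orbits persist under $C^2$-small changes of the Hamiltonian. So if $H$ has one in the interior of $\Omega$, the exactly solvable Hamiltonian $\tilde H$ is chaotic too.

\subsection{A Framework for Exactly Solvable Hamiltonians}

We carry two properties through the construction. One is global and the other is local.

\begin{definition}[Admissible Hamiltonian]
Let $F\in C^\infty(\R^{2n})$.
\begin{itemize}
\item $F$ is \emph{solvable} if its flow is complete and, for some $k$, every $\phi_t^F$ with $|t|\le1$ is a SympNet with at most $k$ layers.
\item $F$ is \emph{straight} at $x$ if $F=p_1\circ\Psi$ near $x$ for some SympNet $\Psi$.
\item $F$ is \emph{admissible} if it is solvable and is straight at every point where $\nabla F\neq0$.
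\end{itemize}
\end{definition}

These properties are unaffected by adding a constant to $F$ or by composing $F$ with a SympNet. In particular, $p_1\circ\Psi$ is admissible for every SympNet $\Psi$. The next lemma lets us graft one such function into another admissible function.

\begin{lemma}[Local replacement]\label{lem:replace}
Let $F$ be admissible, and let $L=p_1\circ\Psi$ and $L'=p_1\circ\Psi'$ for SympNets $\Psi,\Psi'$. Suppose that $L'-L$ has compact support $\Sigma$ and that $F=L$ near $\Sigma$. Then $F'=F+L'-L$ is admissible.
\end{lemma}

\begin{proof}
We have $F'=F$ outside $\Sigma$ and $F'=L'$ near $\Sigma$. So $F'$ is straight at its regular points. We claim that, for some $t_0>0$,
\begin{equation}\label{eq:replace}
\phi_t^{F'}=\phi_t^{F}\circ\phi_{-t}^{L}\circ\phi_t^{L'}\qquad\text{on }\R^{2n},\quad |t|\le t_0 .
\end{equation}
Choose a compact neighborhood $N_1$ of $\Sigma$ and a compact neighborhood $N_2$ of $N_1$, with $F=L$ near $N_2$. The four vector fields are bounded on $N_2$. So for small $t_0$, no concatenation of their trajectories of total duration at most $3t_0$ joins $\Sigma$ to the complement of $N_1$, or $N_1$ to the complement of $N_2$.

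If $x\notin N_1$, the trajectories from $x$ avoid $\Sigma$. Then $\phi_{-t}^L\phi_t^{L'}(x)=x$ and $\phi_t^F(x)=\phi_t^{F'}(x)$. If $x\in N_1$, all trajectories in \eqref{eq:replace} stay in $N_2$, where $F=L$ and $F'=L'$, so the two outer factors on the right cancel. This proves \eqref{eq:replace}. Iterating it shows that $F'$ is solvable.
\end{proof}

The first proposition supplies many replacements. It says that being a limit of admissible Hamiltonians survives changes of variables that completely alter the dynamics.

\begin{proposition}[Deformation]\label{prop:deform}
Let $F$ be admissible. Let $g_s$, $0\le s\le1$, be a smooth isotopy of diffeomorphisms of $\R^{2n}$ with $g_0=\id$, supported in a compact set that contains no critical point of $F$. Then $F\circ g_1$ is a limit of admissible Hamiltonians.
\end{proposition}

The second proposition supplies the starting point. It is the only place where $n\ge2$ is needed.

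\begin{proposition}[Quadratic Hamiltonians]\label{prop:quad}
Let $n\ge2$ and $Q(x)=\frac12x^TMx$, where $M=M^T$ and $JM$ is invertible with simple eigenvalues. Then $Q$ is admissible.
\end{proposition}

The proofs are in Appendices~\ref{app:deform} and~\ref{app:quad}. Theorem~\ref{thm:main} follows by putting $H=Q\circ g$ into a form to which both propositions apply.

\section{Other Hamiltonians and Other Layers}

If the energy surfaces have arbitrary topology, we can still exclude drift for every initial condition. The price is a set of small measure on which the network may be inaccurate.

\begin{theorem}\label{thm:general}
Let $n\ge1$, let $H$ be smooth with compact sublevel sets, and let $\Omega=\{H\le E\}$. For every $h\in\R$, $r\in\mathbb N$ and $\epsilon>0$ there are a SympNet $\Phi$ and a set $Z$ of measure less than $\epsilon$ such that $\|\Phi-\phi_h^H\|_{C^r(\Omega\setminus Z)}<\epsilon$ and \eqref{eq:drift} holds.
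\end{theorem}

The theorem of \citet{tapley} applies to every basis with dense span. Theorem~\ref{thm:main} cannot be stated in that generality. The polynomial ridge functions that define P-SympNets have dense span, and every P-SympNet is a polynomial map.

\begin{proposition}\label{prop:poly}
There are a smooth $H$ on $\R^4$, a well $\Omega$ of $H$ and $\epsilon>0$ with the following property. If $\tilde H$ is smooth with complete flow and $\|\tilde H-H\|_{C^2(\Omega)}<\epsilon$, then $\phi_h^{\tilde H}$ is not a polynomial map for some $h$.
\end{proposition}

Both statements are proved in Appendix~\ref{app:other}.

\section{Discussion and Conclusion}

In an energy well with at least two degrees of freedom, a SympNet can approximate the true dynamics and at the same time be the exact flow of a nearby Hamiltonian. The modified Hamiltonian is then a smooth function rather than a formal series. Energy drift is therefore not forced by the shear architecture, even for chaotic systems.

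The result is one of existence. We give no bound on $k$ in terms of $\epsilon$, and we do not claim that training finds these networks. Three questions remain open. The first is whether Theorem~\ref{thm:main} holds for every $H$; by Proposition~\ref{prop:deform}, the main task is to find admissible models for other Morse functions. The second is whether the $C^2$ norm at the equilibrium can be replaced by every $C^r$ norm. The third is whether \eqref{eq:drift}, together with uniform approximation, can be achieved with analytic activations.

\appendix

\section{Proof of Proposition \ref{prop:deform}}\label{app:deform}

Write $x=(p_1,q_1,z)$ with $z\in\R^{2n-2}$. A \emph{smooth family} of SympNets is a composition of a fixed number of layers, with fixed matrices $C_j$ and with profiles $K_j(s,\cdot)$ that are jointly smooth in a parameter $s$ and their argument. A \emph{curve} of SympNets is a smooth family $g_s$, defined near $s=0$, with $g_0=\id$. A \emph{velocity} of the curve is a function $f$ with $\partial_sg_s|_{s=0}=X_f$. A map is \emph{supported} in a set if it is the identity outside that set.

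We first show that the parameter of a family can be replaced by a function of $p_1$.

\begin{lemma}\label{lem:control}
Let $g_s$ be a smooth family of SympNets in the variable $z$, and let $f_s(z)$ be any smooth function with $\partial_sg_s=X_{f_s}\circ g_s$. Let $\sigma=\sigma(p_1)$ be a smooth function with values in the parameter interval. Then
\begin{equation}\label{eq:control}
(p_1,q_1,z)\mapsto\big(p_1,\ q_1+\sigma'(p_1)\,f_{\sigma}(g_{\sigma}(z)),\ g_{\sigma}(z)\big)
\end{equation}
is a SympNet. It is a smooth family if $\sigma$ depends smoothly on a parameter.
\end{lemma}

\begin{proof}
Replace each layer Hamiltonian $K_j(s,C_jz)$ by $K_j(\sigma(p_1),C_jz)$. The result is again a layer, because $p_1$ Poisson-commutes with $C_jz$. The composition fixes $p_1$, maps $z$ to $g_\sigma(z)$, and adds
\[
\sigma'(p_1)\sum_j\partial_sK_j(\sigma,C_jz_j)
\]
to $q_1$, where $z_j$ is the input of the $j$th layer. The $j$th layer, as an isotopy in $s$, is generated by $\partial_sK_j(s,C_j\,\cdot)$. By the formula for the generator of a composition, the sum equals $f_\sigma(g_\sigma(z))-c(\sigma)$ for a smooth function $c$. One more layer, with Hamiltonian $\int^{\sigma(p_1)}c$, gives \eqref{eq:control}.
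\end{proof}

Next we recall the product formula behind the usual universality proofs \citep{tapley,bergerturaev}.

\begin{lemma}\label{lem:product}
Let $\Gamma$ be a set of smooth curves $s\mapsto\gamma_s$ of diffeomorphisms of $\R^{2n}$, each defined near $s=0$ with $\gamma_0=\id$. Let $\Theta_s$, $0\le s\le1$, be a smooth isotopy with $\Theta_0=\id$ and $\partial_s\Theta_s=Y_s\circ\Theta_s$. Assume that each $Y_s$ is a limit of linear combinations of the fields $\partial_s\gamma_s|_{s=0}$. Given a compact set $\Omega$, $r\in\mathbb N$ and $\eta>0$, there are members $\gamma^1,\dots,\gamma^m$ of these curves such that every $\gamma^j\circ\dots\circ\gamma^1$ is $\eta$-close in $C^r(\Omega)$ to some $\Theta_s$, and the full product is $\eta$-close to $\Theta_1$.
\end{lemma}

\begin{proof}
Near the compact set $\bigcup_s\Theta_s(\Omega)$, approximate $Y_s$ in $C^{r+1}$ by a field that is piecewise constant in $s$ and has values in the linear span. This changes the flow little in $C^r(\Omega)$. On one time interval the new field is $Y=\sum_{i=1}^lc_i\,\partial_s\gamma_s^{(i)}|_{s=0}$. Then
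\[
\gamma^{(l)}_{c_l\tau}\circ\dots\circ\gamma^{(1)}_{c_1\tau}=\id+\tau Y+O(\tau^2)
\]
is a consistent one-step method for $Y$. Its derivatives up to order $r$ give consistent methods for the variational equations, so it converges in $C^r$ as $\tau\to0$. The intermediate stages of a step differ from the start of that step by $O(\tau)$.
\end{proof}

The following lemma produces SympNets whose effect is exactly localized.

\begin{lemma}\label{lem:local}
Let $n\ge1$, let $O\subset\R^{2n}$ be open, and let $v\in C_c^\infty(O)$.
\begin{itemize}
\item[(a)] $v$ is a limit of linear combinations of velocities in $C_c^\infty(O)$ of curves of SympNets. Each of these curves is supported in a compact subset of $O$.
\item[(b)] $v$ is a limit of linear combinations of functions $\partial_s(p_1\circ P_s)|_{s=0}$. Here each $P_s$ is a curve of SympNets for which the functions $p_1\circ P_s-p_1$ are supported in one compact subset of $O$.
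\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $n$. By a partition of unity we may assume that $O$ is a box. Finite sums of products are dense, so we may take $v=\alpha(q_1)b(p_1)f(z)$, with each factor compactly supported in the corresponding factor of $O$.

If $n\ge2$, part (a) in dimension $2n-2$ lets us assume that $f$ is the velocity of a curve $g_s$ supported in a compact box $\Sigma$ inside the $z$-factor of $O$. The complement of $\Sigma$ is connected. So we can normalize the generating functions $f_s$ to vanish there, and then $f_0=f$. If $n=1$ there is no variable $z$, and we take $f_s=1$.

Let $T'=b$. Put $a=\alpha$ in case (a), and $a(q_1)=\int_{-\infty}^{q_1}\alpha$ in case (b). Let $A_s$ be the SympNet \eqref{eq:control} with $\sigma=sT(p_1)$, and fix a small $\delta>0$. Define
\[
B(p_1,q_1,z)=(p_1+\delta a(q_1),q_1,z),\qquad P_s=A_s^{-1}\circ B^{-1}\circ A_s\circ B .
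\]
The map $A_s$ fixes $p_1$ and moves $q_1$ by $O(s)$, uniformly on $\R^{2n}$. The map $B$ changes only $p_1$. We obtain three exact statements.
\begin{enumerate}
\item If $z\notin\Sigma$, then $A_s$ acts trivially, so $P_s(x)=x$.
\item If the distance from $p_1$ to $\supp b$ exceeds $\delta\sup|a|$, then $A_s$ and $A_s^{-1}$ leave $q_1$ fixed and use the same value of $\sigma$. So $P_s(x)=x$.
\item If $q_1$ lies outside an $O(s)$-neighborhood of $\supp a'$, then $B$ and $B^{-1}$ use the same value of $a$. So $p_1(P_s(x))=p_1(x)$. If this value of $a$ is zero, then $P_s(x)=x$.
\end{enumerate}
For small $\delta$ and $s$, these give the support conditions in (a) and (b).

The curve $A_s$ has velocity $T(p_1)f(z)$. Hence $P_s$ has velocity
\[
\kappa=\big[T(p_1+\delta a(q_1))-T(p_1)\big]f(z).
\]
As $\delta\to0$ we have $\kappa/\delta\to a\,b\,f$, which proves (a). Also $\partial_s(p_1\circ P_s)|_{s=0}=-\partial_{q_1}\kappa$, and $\partial_{q_1}\kappa/\delta\to a'\,b\,f$, which proves (b).
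\end{proof}

A \emph{flow box} for $F$ is a system of canonical coordinates $(e,\theta,z)$, with $e$ in the role of $p_1$ and $\theta$ in the role of $q_1$, in which $F=e$. We require the coordinates to be defined near the closure of $V_{25}$, where
\[
V_a=\{|\theta|<a\ell,\ (e,z)\in D\},
\]
for some $\ell>0$ and some open ball $D$. In the box, the flow of $F$ is the translation $\tau_t$ in $\theta$.

The next lemma is the central step. A flow box need not be straightened by a single SympNet. We therefore use the small straight charts of $F$, and transport them by maps that are SympNets because the flows already constructed are.

\begin{lemma}\label{lem:box}
Let $F$ be admissible and fix a flow box for $F$. Let $u\in C_c^\infty(V_1)$ satisfy $|\partial_eu|\le1/4$. Then $F+u$ is a limit of admissible Hamiltonians.
\end{lemma}

\begin{proof}
We identify the box with a subset of the model space $\R^{2n}$ with coordinates $(e,\theta,z)$.

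\emph{Step 1: straightening maps.} Let $v$ be smooth and compactly supported in the cylinder $\{(e,z)\in D\}$, with $|\partial_ev|\le1/2$. Along the flow of $e+v$, the coordinate $\theta$ increases at a rate in $[1/2,3/2]$. Hence
\begin{equation}\label{eq:wave}
W_v(x)=\tau_t\circ\phi_{-t}^{e+v}(x)
\end{equation}
is independent of $t$ once the backward trajectory has passed below the support of $v$. This defines a symplectic diffeomorphism $W_v$ of the model space that depends smoothly on parameters in $v$. It preserves the cylinder, is the identity for $\theta\ll0$, and satisfies $e\circ W_v=e+v$. The last two properties characterize $W_v$ among symplectic diffeomorphisms, since any such map conjugates the flow of $e+v$ to $\tau_t$.

Put $\Theta_s=W_{su}$ for $0\le s\le1$. A trajectory of $e+su$ spends a time at most $8\ell/3$ in $V_1$. So $\Theta_s$ changes $\theta$ by at most $2\ell/3$. Differentiating $e\circ\Theta_s=e+su$ shows that $\Theta_s$ is generated by the Hamiltonian
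\begin{equation}\label{eq:generator}
-\int_{-\infty}^{\theta}u_s\,d\theta',\qquad u_s=u\circ\Theta_s^{-1}\in C_c^\infty(V_2).
\end{equation}

\emph{Step 2: approximation by small pieces.} Since $F$ is straight at every point of the box, $V_2$ is covered by open subsets $O$ on which $F=p_1\circ\Psi_O$ for a SympNet $\Psi_O$. Apply Lemma~\ref{lem:local}(b) in each $\Psi_O(O)$. This gives families
\begin{equation}\label{eq:pieces}
v_s=(p_1\circ P_s-p_1)\circ\Psi_O\in C_c^\infty(O),\qquad v_0=0 .
\end{equation}
By a partition of unity, every element of $C_c^\infty(V_2)$ is a limit of linear combinations of the derivatives $\dot v=\partial_sv_s|_{s=0}$.

As in \eqref{eq:generator}, the curve $W_{v_s}$ is generated at $s=0$ by $-\int_{-\infty}^\theta\dot v\,d\theta'$. So Lemma~\ref{lem:product} applies to these curves and the isotopy $\Theta_s$. Given $r\ge1$, it yields functions $v^1,\dots,v^m$ of the form \eqref{eq:pieces} such that each
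\[
\Xi_j=W_{v^j}\circ\dots\circ W_{v^1}
\]
is as close as we wish in $C^r(\overline{V_3})$ to some $\Theta_s$, and $\Xi_m$ is as close as we wish to $\Theta_1$. Set $\Xi_0=\id$.

We may assume that $\Xi_j$ changes $\theta$ by less than $\ell$ on $\overline{V_3}$. It preserves the cylinder, and the images of the two end discs of $V_3$ miss $V_2$. The connected set $V_2$ meets $\Xi_j(V_3)$, so
\begin{equation}\label{eq:inclusion}
\Xi_j^{-1}(V_2)\subset V_3 .
\end{equation}
Define $u^j$ by $e\circ\Xi_j=e+u^j$. Then $u^0=0$ and
\[
u^j=u^{j-1}+v^j\circ\Xi_{j-1}.
\]
By \eqref{eq:inclusion}, $u^j\in C_c^\infty(V_3)$. Each $u^j$ is $C^1$-close to some $su$, so we may assume $|\partial_eu^j|\le1/2$. By Step 1, $\Xi_j=W_{u^j}$. Finally, $u^m$ is as close as we wish to $u$ in $C^r$.

\emph{Step 3: exactness.} Return to the original phase space and put $F_j=F+u^j$. We show by induction that $F_j$ is admissible. This holds for $j=0$. Assume it for $j-1$.

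For $x\in V_3$, formula \eqref{eq:wave} for $\Xi_{j-1}=W_{u^{j-1}}$ holds with $t=12\ell$. Both trajectories in it stay in $V_{25}$. So on $V_3$ the map $\Xi_{j-1}$ agrees with
\[
\Lambda=\phi^F_{12\ell}\circ\phi^{F_{j-1}}_{-12\ell},
\]
which is a SympNet because $F$ and $F_{j-1}$ are solvable.

Write $v^j=(p_1\circ P-p_1)\circ\Psi_O$ as in \eqref{eq:pieces}, and put
\[
L=p_1\circ\Psi_O\circ\Lambda,\qquad L'=p_1\circ P\circ\Psi_O\circ\Lambda .
\]
By \eqref{eq:inclusion} and the injectivity of $\Lambda$, we have $\Lambda^{-1}(O)=\Xi_{j-1}^{-1}(O)\subset V_3$. The difference $L'-L=v^j\circ\Lambda$ is compactly supported in this open set and equals $F_j-F_{j-1}$. On the same set, $L=F\circ\Xi_{j-1}=F_{j-1}$. Lemma~\ref{lem:replace} now shows that $F_j$ is admissible.

Thus $F_m=F+u^m$ is admissible and arbitrarily close to $F+u$ in $C^r$, for any $r$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:deform}]
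Let $\mathcal A$ be the closure of the set of admissible Hamiltonians.

We first make Lemma~\ref{lem:box} uniform. Let $G$ be smooth and $\nabla G(x_0)\ne0$. Choose affine canonical coordinates with $x_0=0$ and $\partial_{p_1}G(0)>0$. If $G'$ is $C^2$-close to $G$ near $0$, then $(e,z)=(G',z)$ are local coordinates on the hyperplane $q_1=0$. Flowing from this hyperplane for time $\theta$ gives a flow box for $G'$. Its coordinates depend continuously in $C^1$ on $G'\in C^2$.

Hence there are an open neighborhood $\mathcal U$ of $G$ in $C^\infty(\R^{2n})$, a neighborhood $N$ of $x_0$, and $\delta>0$ with the following property. Every $G'\in\mathcal U$ has a flow box with $N\subset V_1$, in which $|\partial_eu|\le1/4$ whenever $\|u\|_{C^1}<\delta$. Applying Lemma~\ref{lem:box} to admissible approximations of $G'$, we obtain
\begin{equation}\label{eq:open}
G'\in\mathcal A\cap\mathcal U,\quad u\in C_c^\infty(N),\quad\|u\|_{C^1}<\delta\quad\Longrightarrow\quad G'+u\in\mathcal A .
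\end{equation}

Now put $F_s=F\circ g_s$, and let $\Sigma$ be the compact set supporting the isotopy. No $F_s$ has a critical point in $\Sigma$, and $F_s=F$ outside $\Sigma$. The set of $s$ with $F_s\in\mathcal A$ is closed and contains $0$. Let $s_0$ belong to it.

Cover $\Sigma$ by finitely many sets $N_i$, with data $\mathcal U_i,\delta_i$ as in \eqref{eq:open} for $G=F_{s_0}$. Choose $\psi_i\in C_c^\infty(N_i)$ with $\sum_i\psi_i=1$ on $\Sigma$. For $s$ near $s_0$, the functions
\[
F_{s_0}+\sum_{i\le j}\psi_i\,(F_s-F_{s_0})
\]
lie in every $\mathcal U_i$, and the $j$th increment has $C^1$ norm less than $\delta_j$. Repeated use of \eqref{eq:open} gives $F_s\in\mathcal A$. The set of such $s$ is therefore open as well, so it contains $1$.
\end{proof}

\section{Proof of Proposition \ref{prop:quad}}\label{app:quad}

Call a germ of a symplectic map \emph{elementary} if it is the germ of a SympNet. Straightness is invariant under elementary changes of variables. The following lemma lists the changes that we need.

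\begin{lemma}\label{lem:elementary}
Let $n\ge2$. The following maps are elementary at every point of their domains.
\begin{itemize}
\item[(a)] $(p_1,q_1,z)\mapsto\big(p_1-f_{q_1}(g_{q_1}(z)),\,q_1,\,g_{q_1}(z)\big)$, where $g_s$ is a smooth family of affine symplectic maps and $\partial_sg_s=X_{f_s}\circ g_s$.
\item[(b)] The cotangent lift of $(q_1,q_2)\mapsto(q_1,\alpha(q_1)q_2+\beta(q_1))$, where $\alpha\ne0$, and the same with the indices exchanged. The other variables are fixed.
\item[(c)] $S(p_1,q_1,z)=(p_1^2/2,\ q_1/p_1,\ z)$ on $p_1>0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The Lie algebra of the affine symplectic group has a basis of shear Hamiltonians of the forms $w^Tz$ and $(w^Tz)^2$. Near any $s_0$, canonical coordinates of the second kind express $g_s\circ g_{s_0}^{-1}$ as a smooth family of SympNets. So $g_s$ is one too. Apply Lemma~\ref{lem:control} in the canonical coordinates $(q_1,-p_1)$, with $\sigma$ equal to the identity near $s_0$.

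(b) The lift fixes $q_1$, acts on $z$ by an affine symplectic map depending on $q_1$, and shifts $p_1$ by a function of $(q_1,z)$. Two symplectic maps of this form with the same action on $z$ differ by a shift of $p_1$ that depends only on $q_1$. Such a shift is a layer, so (b) follows from (a).

(c) On $q_1>0$, consider the following chain of maps of type (b):
\[
(q_1,q_2)\mapsto(q_1,\ q_2+\log q_1)\mapsto(e^{-q_2},\ q_2+\log q_1)\mapsto(e^{-q_2},\ \log q_1).
\]
The second step multiplies the first coordinate by the exponential of minus the second. The third step adds the logarithm of the first coordinate to the second. Call the composition $R$. Its lift is elementary, and
\[
R^{-1}\circ\operatorname{diag}(1,2)\circ R\,(q_1,q_2)=(q_1^2,\ q_2).
\]
Hence the lift of $q_1\mapsto q_1^2/2$ is elementary. This lift is $S$, written in the canonical coordinates $(-q_1,p_1)$.
\end{proof}

\begin{lemma}\label{lem:affine}
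Let $a$ be smooth with $a(s_0)\ne0$. Consider the functions $a(q_1)p_1+G(q_1,z)$, where $G$ is a polynomial of degree at most two in $z$ with coefficients smooth in $q_1$. If one of them is straight at one point with $q_1=s_0$, then all of them are straight at all points with $q_1=s_0$.
\end{lemma}

\begin{proof}
For $s$ near $s_0$, let $f_s=G(s,\cdot)/a(s)$, and let $g_s$ be its affine flow with $g_{s_0}=\id$. Composition with the map of Lemma~\ref{lem:elementary}(a) turns $a(q_1)p_1+G$ into $a(q_1)p_1$. It takes the point $(p_1+f_{s_0}(z),s_0,z)$ to $(p_1,s_0,z)$.

It remains to see that the straightness of $a(q_1)p_1$ at $(p_1,s_0,z)$ does not depend on $p_1$ or $z$. For $z$, use translations. For $p_1$, use the preceding computation with $G$ constant.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:quad}]
The flow of $Q$ is linear, so $Q$ is solvable. To prove straightness, we begin with three model functions.

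First, $p_2$ is straight. By Lemma~\ref{lem:affine}, with $a=1$ and the first two planes exchanged,
\begin{equation}\label{eq:model1}
p_2+G(p_1,q_1)\text{ is straight everywhere, for every quadratic }G .
\end{equation}
Second, let $\mu\ne0$. Since $\mu q_1p_1+p_2$ is of the form \eqref{eq:model1}, Lemma~\ref{lem:affine} shows that
\begin{equation}\label{eq:model2}
\mu q_1p_1+G(q_1,z)\text{ is straight wherever }q_1\ne0 .
\end{equation}
Third, we have
\begin{equation}\label{eq:ell}
\big(\mu(1+q_1^2)p_1\big)\circ S=\tfrac\mu2(p_1^2+q_1^2),
\end{equation}
and $S$ maps $\{p_1>0\}$ onto itself. By \eqref{eq:model1} and Lemma~\ref{lem:elementary}(c), the function $\mu(1+q_1^2)p_1+p_2$ is straight wherever $p_1>0$. Lemma~\ref{lem:affine} then shows that
\begin{equation}\label{eq:model3}
\mu(1+q_1^2)p_1+G(q_1,z)\text{ is straight everywhere.}
\end{equation}
In \eqref{eq:model2} and \eqref{eq:model3}, $G$ is any function as in Lemma~\ref{lem:affine}.

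By the normal form of \citet{williamson} for simple nonzero eigenvalues, $Q$ is, in linear canonical coordinates, a sum of blocks in separate variables. Up to numbering, each block is one of
\[
\mu p_1q_1,\qquad \tfrac\mu2(p_1^2+q_1^2),\qquad \alpha(p_1q_1+p_2q_2)+\beta(p_2q_1-p_1q_2),
\]
with $\mu,\beta\ne0$. Let $x\ne0$. Choose a block whose variables do not all vanish at $x$, and let $Q'$ be the sum of the other blocks.

For a block of the first type, a quarter turn of its plane lets us assume $q_1\ne0$. Then \eqref{eq:model2} applies. For the second type, a rotation lets us assume $p_1>0$. Then \eqref{eq:ell} and \eqref{eq:model3} apply.

For the third type, the map $(p,q)\mapsto(-q,p)$ and simultaneous rotations of $(q_1,q_2)$ and $(p_1,p_2)$ preserve the form of the block. So we may assume $q_2\ne0$. The block is the cotangent lift of the vector field
\[
\dot q_1=\alpha q_1-\beta q_2,\qquad \dot q_2=\beta q_1+\alpha q_2 .
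\]
The change of variables $(q_1,q_2)\mapsto(q_1/q_2,q_2)$ has an elementary lift, by Lemma~\ref{lem:elementary}(b). It transforms $Q$ into
\[
-\beta(1+q_1^2)p_1+(\alpha+\beta q_1)q_2p_2+Q',
\]
which is straight by \eqref{eq:model3}.
\end{proof}

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:drift}}\label{app:main}

We start with the standard description of a well.

\begin{lemma}\label{lem:well}
A well $\Omega$ of a smooth $H$ lies in the interior of a larger well, and $H$ is simple on $\Omega$.
\end{lemma}

\begin{proof}
The critical point is the minimum of $H$ on $\Omega$, with value $E_0<E$. The boundary of $\Omega$ is regular. So for $E'$ slightly larger than $E$, the component $\Omega'$ of $\{H\le E'\}$ containing $\Omega$ is again a well.

The Morse lemma and the gradient flow give a diffeomorphism $g$ from $\Omega'$ onto a closed ball, with $H=E_0+|g|^2$ \citep{milnor}. By the disc theorem, every smooth embedding of a closed $2n$-ball in $\R^{2n}$ extends to a diffeomorphism of $\R^{2n}$ \citep{palais}. Apply this to $g^{-1}$.
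\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may replace $H$ by the globally defined function $Q\circ g$. After a translation of phase space and the addition of a constant, we may assume $g(0)=0$. Replacing $Q$ by $Q\circ Dg(0)$ and $g$ by $Dg(0)^{-1}\circ g$, we may also assume $Dg(0)=I$.

If $Q$ is linear, it is the composition of $p_1$ with a linear symplectic map, and so it is admissible.

If $Q$ is quadratic, we make two small changes. First, the quadratic forms covered by Proposition~\ref{prop:quad} are dense. So we may assume that $Q$ is admissible, at the cost of an arbitrarily small error in $C^{\max(r,2)}(\Omega)$.

Second, let $\chi$ be a smooth compactly supported function equal to $1$ near $0$, and put
\[
\hat g(x)=g(x)-\chi(x/\delta)\big(g(x)-x\big).
\]
For $j\le2$, the $j$th derivatives of $\hat g-g$ are $O(\delta^{2-j})$. So for small $\delta$, the map $\hat g$ is a diffeomorphism that equals the identity near $0$. On the support of $\hat g-g$, the $j$th derivatives of $\hat g+g$ are $O(\delta^{1-j})$. The difference $Q\circ\hat g-Q\circ g$ is bilinear in $\hat g-g$ and $\hat g+g$. It is therefore $O(\delta)$ in $C^2$, and for small $\delta$ it vanishes near $\Omega\setminus N$. So we may assume that $g$ is the identity near $0$.

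In both cases, $g_s(x)=g(sx)/s$, with $g_0=\id$, is a smooth isotopy from the identity to $g$. In the quadratic case it is the identity on a fixed ball about $0$, the only critical point of $Q$. Cut off its generating vector field outside a large ball. We obtain an isotopy that satisfies the hypothesis of Proposition~\ref{prop:deform} for $F=Q$, and whose final map agrees with $g$ near $\Omega$.

Hence there is an admissible $\tilde H$ arbitrarily close to $Q\circ g$ in $C^{\max(r,2)}(\Omega)$. This gives (i). Since $\tilde H$ is solvable, (ii) follows by dividing $h$ into $\lceil|h|\rceil$ equal steps.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:drift}]
Choose $E'>E$ and a compact set $\Omega'$, containing $\Omega$ in its interior, with $H=E'$ on $\partial\Omega'$. In the first case let $\Omega'$ be a larger well, and in the convex case let $\Omega'=\{H\le E'\}$.

In both cases $H$ is a $C^2(\Omega')$ limit of Hamiltonians $\tilde H$ satisfying Theorem~\ref{thm:main}(ii). For a well this follows from Lemma~\ref{lem:well} and the theorem. For convex $H$, first mollify and add a small multiple of $|x|^2$. The result is smooth and strongly convex, so $\Omega'$ lies in one of its wells, and the theorem applies to it.

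Choose $\tilde H$ with $|\tilde H-H|<\frac12\min(\epsilon,E'-E)$ on $\Omega'$. Along a trajectory of $\tilde H$, the function $H$ changes by less than $\min(\epsilon,E'-E)$ for as long as the trajectory remains in $\Omega'$. A trajectory starting in $\Omega$ therefore never reaches $\partial\Omega'$, in either time direction. This proves \eqref{eq:drift} for $\Phi=\phi_h^{\tilde H}$. Continuous dependence of the flow and of its variational equation gives $\|\Phi-\phi_h^H\|_{C^1(\Omega)}<\epsilon$ once $\tilde H$ is close enough to $H$.
\end{proof}

\section{Proof of Theorem \ref{thm:general} and Proposition \ref{prop:poly}}\label{app:other}

\begin{proof}[Proof of Theorem \ref{thm:general}]
By Sard's theorem there are regular values $c_0<\dots<c_l$ of $H$ with $c_0<\min H$, $c_l>E$ and $c_j-c_{j-1}<\epsilon$. Let $O$ be the union of the open shells $\{c_{j-1}<H<c_j\}$.

For small $\eta>0$, the set $Z=\bigcup_j\{|H-c_j|<2\eta\}$ has measure less than $\epsilon$. Choose a smooth $\chi$, compactly supported in $\bigcup_j(c_{j-1},c_j)$, with $\chi'=1$ on each $[c_{j-1}+\eta,c_j-\eta]$. Then $\chi\circ H\in C_c^\infty(O)$, and its flow agrees with that of $H$ near $\Omega\setminus Z$.

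By Lemmas~\ref{lem:local}(a) and~\ref{lem:product}, the map $\phi_h^{\chi\circ H}$ is approximated in $C^r(\Omega)$ by a product $\Phi$ of members of curves of SympNets supported in $O$. Each factor is isotopic to the identity through maps supported in $O$. So $\Phi$ preserves every shell and fixes every point outside $O$. This gives \eqref{eq:drift}.
\end{proof}

The last proof uses the fact that polynomial flows have bounded degree, which goes back to \citet{bass}. We include the short argument.

\begin{proof}[Proof of Proposition \ref{prop:poly}]
Put $a_j=p_j+iq_j$ and
\[
H=\tfrac12|a_1|^2+|a_2|^2+\operatorname{Re}(\bar a_2a_1^2).
\]
Let $\Omega$ be a well around the origin. The equations of motion are $\dot a_1=ia_1+2ia_2\bar a_1$ and $\dot a_2=2ia_2+ia_1^2$. For small $\rho>0$, the periodic orbit $a_1=0$, $a_2=\rho e^{2it}$ lies in the interior of $\Omega$. Substituting $a_1=be^{it}$ in the linearized equation gives $\dot b=2i\rho\bar b$, whose exponents are $\pm2\rho$. So the orbit is hyperbolic.

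Every $\tilde H$ close enough to $H$ in $C^2(\Omega)$ therefore has a hyperbolic periodic orbit inside a bounded invariant open set $O\subset\Omega$. Suppose that every map $\phi_t=\phi_t^{\tilde H}$ is polynomial.

The sets $\{t:\deg\phi_t\le d\}$ are closed and cover $\R$. By Baire's theorem and the group law, $\deg\phi_t$ is bounded for $t$ near $0$. Hence the functions
\[
X_{\tilde H}^jx_i=\partial_t^j(x_i\circ\phi_t)\big|_{t=0}
\]
are polynomials of bounded degree. They span a finite-dimensional space that is invariant under $X_{\tilde H}$, and this space contains $x_i\circ\phi_t$ for all $t$.

These functions are bounded on $O$, uniformly in $t$. All norms on a finite-dimensional space are equivalent, so $D\phi_t$ is bounded on $O$, uniformly in $t$. This contradicts hyperbolicity.
\end{proof}

\end{document}
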